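# Adaptive Shadow Functions with Optimal Variance and Exponential Error Bounds

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study adaptive control variates for steady-state simulation of a $V$-uniformly ergodic Markov chain. The cost and the control variates may be unbounded, but are dominated by $V^{1/q}$ for some $q>2$.

A one-pass estimator is constructed that obeys the central limit theorem with the least variance $s_*$ available in the linear span of a finite or countable family of control variates. This removes the discount factor and the stability and uniqueness assumptions from a theorem of Henderson, Meyn and Tadić.

When a bound on the stationary $q$th moments is known, the estimator also satisfies a finite-sample oracle inequality. For small fixed $\varepsilon$, the probability of an error above $\varepsilon$ decays exponentially in the runlength, at rate at least $(1-o(1))\varepsilon^2/(2s_*)$. For finite nondegenerate families, no estimator that is consistent given the same information has a better constant.

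An example based on the M/M/1 queue shows that this moment bound cannot be dropped, or replaced by a bound on second moments.

## 1 Introduction

The subject of this paper is the reliability of a steady-state simulation whose control variates are tuned during the run. We wish to compute $\bar f=\pi(f)$, where $\pi$ is the invariant distribution of a Markov chain with transition kernel $P$. Any function with zero mean under $\pi$ may be subtracted from $f$. The *shadow functions* $h-Ph$ of [11, 12] are the main examples in network models.

Henderson, Meyn and Tadić [12] search a smooth family $g(\,\cdot\,;r)$ by stochastic approximation. Their recursion descends a discounted version of the time-average variance constant (TAVC) $s(r)$. They assume geometric ergodicity, fourth-moment bounds, stability of an associated ODE, and uniqueness of the stationary point $r_\lambda^*$ of the discounted criterion. The conclusion is a central limit theorem (CLT) with variance $s(r^*_\lambda)$ [12, Theorem 3.1]. For linear families this is within $O((1-\lambda)^2)$ of the minimum, where $\lambda<1$ is the discount factor [12, Theorem 3.2].

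The optimal variance has been reached in several related settings. Müller, Schick and Wefelmeyer [21] obtain it for finitely many linear constraints, and Dellaportas and Kontoyiannis [6] give a simple estimator for reversible chains. Kim and Henderson [13] treat nonlinear families with independent replications. Belomestny and coauthors [3, 4] bound the excess TAVC of a control variate fitted over a general class.

A small variance does not rule out large errors. Meyn [19] showed that the upper tail of the sample mean of an M/M/1 queue does not decay exponentially, and used control variates to build a pair of estimators giving upper and lower confidence bounds. Concentration inequalities for sample means [1, 8, 17] must therefore contain a slower term when $f$ is unbounded. Adaptation as in [12] does not cure this: in Section 3.3 its error probability is at least $e^{-C\sqrt n}$ after $n$ steps.

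More is known for independent samples. Kontoyiannis and Meyn [15] obtain exponential bounds by *screening*, which means reporting an estimate only when an auxiliary average is near its known mean. They leave the Markovian case to future work. Robust estimators with sub-Gaussian tails, including ones with the sharp constant, are developed in [5, 7, 16], and optimal exponents over moment classes are studied in [22].

Our main result gives the optimal variance and exponential bounds together. Suppose the chain is $V$-uniformly ergodic, the functions are dominated by $V^{1/q}$ with $q>2$, and a bound on their stationary $q$th moments is known. Then a single estimator $\bar f_n$ satisfies the CLT with variance $s_*\le\inf_r s(r)$, and
$$
\limsup_{\varepsilon\downarrow0}\ \limsup_{n\to\infty}\frac1{n\varepsilon^2}\log \mathsf P_x\{|\bar f_n-\bar f|>\varepsilon\}\le-\frac1{2s_*}. \tag{1}
$$
The estimator does not depend on $\varepsilon$ or on the mixing rate. The CLT holds even without the known moment bound. To our knowledge, no earlier estimator satisfies (1) for general geometrically ergodic chains with unbounded cost.

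Two obstacles must be overcome. One long excursion can ruin a sample mean, so we truncate at a level chosen by a moment screen in the spirit of [15]. Also, consistent estimation of the TAVC calls for growing batches, and the resulting estimates need not concentrate at an exponential rate in $n$. We therefore keep several batch lengths, and use a long one only when the correction it produces is too small to cause harm. This selection rule is reminiscent of Lepski's method [18].

Section 2 fixes the setting, and Section 3 presents the algorithm and the results. Upper bounds are proved in Section 4 and lower bounds in Section 5. Section 6 lists open issues.

## 2 Shadow functions & the optimal variance

Let $\boldsymbol Y=(Y(k):k\ge0)$ be a Markov chain on a space $\mathsf X$ with countably generated $\sigma$-field. We are given a cost $f$ and control variates $g_i$, $1\le i\le p$, where $p$ may be infinite. Write $\psi_0=f$ and $\psi_i=g_i$. The following are assumed throughout.

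**H1** There is $V\colon\mathsf X\to[1,\infty)$ with $\pi(V)<\infty$, and there are $K,\delta>0$, such that
$$|P^k\psi(x)-\pi(\psi)|\le Ke^{-\delta k}V(x)\qquad\text{for all }|\psi|\le V,\ k\ge0,\ x\in\mathsf X.$$

**H2** For some $q\in(2,3]$ we have $|\psi_i|^q\le V$ for all $i\ge0$, and $\pi(g_i)=0$ for all $i\ge1$.

Condition H1 is $V$-uniform ergodicity. It is preserved when $V$ is multiplied by a constant larger than one, so H2 requires domination only up to a constant. We set $a:=\sup_{i\ge0}\pi(|\psi_i|^q)\le\pi(V)$.

Denote the sample mean and its error by
$$\pi_n(\psi):=\frac1n\sum_{k=0}^{n-1}\psi(Y(k)),\qquad e_n(\psi):=\pi_n(\psi)-\pi(\psi).$$
The function $Z\psi:=\sum_{k\ge0}(P^k\psi-\pi(\psi))$ solves Poisson's equation. With $M_\psi(x,y):=Z\psi(y)-PZ\psi(x)$ we obtain the martingale decomposition
$$
n\,e_n(\psi)=\sum_{k=0}^{n-1}M_\psi(Y(k),Y(k+1))+Z\psi(Y(0))-Z\psi(Y(n)). \tag{2}
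$$
Put $\Sigma(\psi,\psi'):=\mathsf E_\pi[M_\psi M_{\psi'}]$, where both factors are evaluated at $(Y(0),Y(1))$. The TAVC of $\psi$ is $\sigma^2(\psi):=\Sigma(\psi,\psi)$, and $\sigma$ is a Hilbert seminorm.

For $r\in\mathbb R^k$ with $k\le p$ finite, write $r^TG=\sum_{i\le k}r_ig_i$. Our benchmark is
$$s_*:=\inf_{k,\,r}\sigma^2(f-r^TG).$$
When $p<\infty$, let $\Gamma$ be the matrix with entries $\Sigma(g_i,g_{i'})$. If $\Gamma$ is positive definite, the infimum is attained at a unique $r^*\in\mathbb R^p$.

## 3 Variance reduction with exponential bounds

### 3.1 A screened simulation algorithm

Let $[z]_B:=\max(-B,\min(B,z))$. The user supplies $q$, a constant $D\ge1$, and screening levels $A_n\ge1$. For $j\ge1$ set
$$\kappa:=\frac{q-2}{100},\qquad m_j:=2^{2^j},\qquad d_j:=\lceil Dm_j^\kappa\rceil,\qquad p_j:=\min(p,d_j).$$

> **Simulation Algorithm Using Screened Shadow Functions**
>
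> **Step 1: Screened means.** For each $i$, let $B$ be the largest power of two in $[1,n]$ with $\pi_n(|[\psi_i]_B|^q)\le A_n$. Set $\hat\pi_n(\psi_i):=\pi_n([\psi_i]_B)$.
>
> **Step 2: Coefficients.** For each $j$ with $m=m_j\le\sqrt n$, cut the run into batches of length $2m$. For each complete batch $b=0,1,\dots$, form
> $$W_b(\psi):=\frac1{\sqrt{2m}}\sum_{k=0}^{m-1}\big[\psi(Y(2mb+k))-\psi(Y(2mb+m+k))\big].$$
> Let $\hat\Sigma^j$ be the average over $b$ of the outer products of the vectors $([W_b(\psi_i)]_{m^{1/8}}:0\le i\le p_j)$. Let $\hat r^j\in\mathbb R^{p_j}$ minimize
> $$(1,-r^T)\,\hat\Sigma^j\,(1,-r^T)^T+\|r\|^2/d_j .$$
>
> **Step 3: Selection.** Let $\hat\jmath$ be the largest $j$ satisfying
> $$m_j\le\sqrt n\qquad\text{and}\qquad\max_{1\le i\le p_j}|\hat\pi_n(g_i)|\le m_j^{-3/2}.$$
> Set $r_n:=\hat r^{\hat\jmath}$, or $r_n:=0$ if there is no such $j$. The estimate is
> $$\bar f_n:=\hat\pi_n(f)-\sum_i r_{n,i}\,\hat\pi_n(g_i).$$

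Step 1 needs only a count, a sum and a sum of $q$th powers for each signed dyadic range of values. Hence for finite $p$ the first $N$ estimates can be computed in one pass, storing $O(p\log N+p^2\log\log N)$ numbers. For $p=\infty$ only the first $O(N^{\kappa/2})$ control variates are evaluated.

The asymptotic results require one more condition.

**H3** $\liminf_n A_n>a$ and $\log A_n=o(\log n)$.

The choice $A_n=\log(n+2)$ satisfies H3 with no knowledge of the model. If a number $A>a$ with $A\ge1$ is known, we may take $A_n\equiv A$. Drift inequalities supply such numbers: $PV\le(1-\eta)V+b$ gives $a\le b/\eta$.

### 3.2 Main results

The first result compares the algorithm with fixed control variates at a finite runlength. If $p<\infty$ and $D\ge p$, the comparison covers every $r\in\mathbb R^p$.

**Theorem 3.1** *Suppose that H1 and H2 hold, and fix $\Delta>0$. There are $c,C>0$, depending only on $q,K,\delta,\pi(V),D,\Delta$, with the following property. If*
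$$A_n\ge a+\Delta\qquad\text{and}\qquad n^{-1/2}\le\varepsilon\le cA_n^{-1/\kappa}, \tag{3}$$
*then for each $x\in\mathsf X$, and each $r\in\mathbb R^k$ with $k\le\min(p,D\varepsilon^{-\kappa/4})$,*
$$
\mathsf P_x\{|\bar f_n-\bar f|>\varepsilon\}\le CV(x)\exp\Big(-\frac{n\varepsilon^2}{2\sigma^2(f-r^TG)+C(1+\|r\|^2)\varepsilon^{\kappa/4}}\Big).
$$

**Theorem 3.2** *Suppose that H1–H3 hold. Then for each initial state $x$, with $1/0:=\infty$:*

(i) *Almost surely, $\bar f_n\to\bar f$ and $\sigma^2(f-r_n^TG)\to s_*$. If $p<\infty$ and $\Gamma$ is positive definite, then $r_n\to r^*$ a.s.*

(ii) *$\sqrt n(\bar f_n-\bar f)\Rightarrow N(0,s_*)$, with convergence of all moments.*

(iii) *If $n\varepsilon_n^2\to\infty$ and $\varepsilon_nA_n^{1/\kappa}\to0$, then*
$$\limsup_{n\to\infty}\frac1{n\varepsilon_n^2}\log\mathsf P_x\{|\bar f_n-\bar f|>\varepsilon_n\}\le-\frac1{2s_*}.$$

(iv) *If $A_n\equiv A>a$, then (1) holds.*

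These results cover the nonlinear families of [12]. The fitted control variate is then a linear combination of members of the family.

**Corollary 3.3** *Suppose that H1 holds. Let $g(\,\cdot\,;r)$, $r\in\mathbb R^d$, have zero mean under $\pi$, and suppose that for some $L$,*
$$|f|\le LV^{1/4},\qquad |g(\,\cdot\,;r)|\le L(1+\|r\|)V^{1/4},\qquad |g(\,\cdot\,;r)-g(\,\cdot\,;r')|\le L\|r-r'\|V^{1/4}.$$
*Take $g_i=g(\,\cdot\,;\varrho_i)/(1+\|\varrho_i\|)$ for a dense sequence $\{\varrho_i\}\subset\mathbb R^d$, with $q=3$ and $A_n=\log(n+2)$. Then Theorem 3.2 (i)–(iii) hold, and*
$$s_*\le\inf_{r\in\mathbb R^d}\sigma^2(f-g(\,\cdot\,;r)).$$

The hypotheses of the corollary follow from Assumptions A2 and A3 of [12], together with the zero-mean condition imposed there. Neither the ODE condition nor a unique stationary point is needed. For the linear families of [12, Theorem 3.2] we take the components themselves as the $g_i$, and the gap $O((1-\lambda)^2)$ disappears.

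We next show that the constant in (1) is optimal. An *estimator* is a sequence of measurable functions $\tilde f_n$ of $Y(0),\dots,Y(n)$. It is *consistent on* a class of kernels if $\tilde f_n\to\pi_Q(f)$ in probability whenever the chain starts at $x$ and has a kernel $Q$ in the class. Here $\pi_Q$ is the invariant distribution of $Q$. Define
$$\mathcal E(\tilde f):=\liminf_{\varepsilon\downarrow0}\ \liminf_{n\to\infty}\frac1{n\varepsilon^2}\log\mathsf P_x\{|\tilde f_n-\bar f|>\varepsilon\}.$$

**Theorem 3.4** *Suppose that H1 and H2 hold, $p<\infty$, $\Gamma$ is positive definite, $s_*>0$, and $A>a$. Let $\mathcal C$ be the class of $V$-uniformly ergodic kernels $Q$ with $\pi_Q(g_i)=0$ for $i\ge1$ and $\pi_Q(|\psi_i|^q)<A$ for $i\ge0$. Then every estimator that is consistent on $\mathcal C$ satisfies $\mathcal E(\tilde f)\ge-1/(2s_*)$.*

With $A_n\equiv A\ge1$ our estimator is consistent on $\mathcal C$, so it attains this bound. It is thus efficient in the sense of Bahadur [2]. The bound concerns the information encoded in $\mathcal C$. Further knowledge of the dynamics leads to a different efficiency theory; see [9].

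### 3.3 The single queue

Let $\mathsf X=\mathbb Z_+$, with $P(x,x+1)=\alpha\in(0,\frac12)$ and $P(x,(x-1)^+)=1-\alpha$. The load is $\rho=\alpha/(1-\alpha)$. Take $f(x)=x$ and the single shadow function
$$g(x)=f(x)-Pf(x)=(1-\alpha)\mathbb I\{x>0\}-\alpha .$$
Conditions H1 and H2 hold with $V(x)$ a large multiple of $\rho^{-x/2}$.

**Proposition 3.5** *For this model and any initial state:*

(i) *Let $\tilde f_n$ be the estimator of [12] for the family $\{rg:r\in\mathbb R\}$, with any $\lambda\in[0,1)$ and gains $\gamma_n=n^{-\vartheta}$, $\frac12<\vartheta\le1$. For each $\varepsilon>0$ there is $C$ such that $\mathsf P_x\{\tilde f_n-\bar f>\varepsilon\}\ge e^{-C\sqrt n}$ for all large $n$.*

(ii) *If an estimator is consistent on all $V$-uniformly ergodic $Q$ with $\pi_Q(g)=0$, then $n^{-1}\log\mathsf P_x\{|\tilde f_n-\bar f|>\varepsilon\}\to0$ for every $\varepsilon>0$.*

(iii) *If it is consistent on those among these kernels that satisfy $\pi_Q(f^2)<A$, where $A>\pi(f^2)$, then*
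$$\mathcal E(\tilde f)\ge-\frac{6\log(1/\alpha)}{\rho\,(A-\pi(f^2))}.$$

Part (ii) shows that (1) requires prior information such as a moment bound. Glynn and Juneja [10] found an analogous obstruction for independent samples. For large $A$ the bound in (iii) is incompatible with (1), so the restriction $q>2$ in Theorem 3.2 (iv) is sharp.

## 4 Analysis of the algorithm

In this section $c,C$ denote positive constants that depend only on the quantities listed in Theorem 3.1. They may change from line to line.

### 4.1 Moment bounds

**Lemma 4.1**

(i) *If $|\psi|\le V^\tau$ with $\frac13\le\tau\le1$, then $|Z\psi|+|PZ\psi|\le CV^\tau$.*

(ii) *If $|\psi|\le wV^{1/2}$, then $\sigma(\psi)\le Cw$ and*
$$\big(n\,\mathsf E_x[e_n(\psi)^2]\big)^{1/2}\le\sigma(\psi)+Cw\sqrt{V(x)/n}.$$

*Proof.* The measure $|P^k(x,\cdot)-\pi|$ has mass at most 2, and its integral of $V$ is at most $Ke^{-\delta k}V(x)$. By Hölder's inequality, its integral of $V^\tau$ is at most $2(Ke^{-\delta k}V(x))^\tau$. Summing over $k$ gives (i).

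For (ii), the function $v=P(Z\psi)^2-(PZ\psi)^2$ satisfies $0\le v\le Cw^2V$ and $\pi(v)=\sigma^2(\psi)$. The martingale in (2) therefore has second moment
$$\sum_{k<n}P^kv(x)\le n\sigma^2(\psi)+Cw^2V(x).$$
Each boundary term in (2) has second moment at most $Cw^2V(x)$. ∎

The next lemma is a quantitative relative of the multiplicative ergodic theorem for bounded functions [14]; compare also [1, 17]. We need a remainder that does not depend on the sup-norm, so we give a direct proof.

**Lemma 4.2** *Let $2\le\beta\le3$ and $b\ge1$. If $|\chi|\le b$, $|\chi|^\beta\le V$ and $|\theta|\le c/b$, then*
$$\mathsf E_x\big[e^{\theta n e_n(\chi)}\big]\le CV(x)\exp\big(n(\tfrac12\theta^2\sigma^2(\chi)+C|\theta|^\beta)\big).$$
*The constants depend only on $K$, $\delta$ and $\pi(V)$.*

*Proof.* Define the functions $\xi=\chi-\pi(\chi)$, $\phi=V^{1/\beta}$, $t=|\theta|\phi$ and $z=\theta\xi$. Let
$$u_1=Z\xi,\qquad u_2=Z(\tfrac12\xi^2+\xi Pu_1).$$
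Since $u_1=\xi+Pu_1$ and $\sigma^2(\chi)=\pi(u_1^2-(Pu_1)^2)$, we have
$$u_2-Pu_2=\tfrac12\xi^2+\xi Pu_1-\tfrac12\sigma^2(\chi).$$
Lemma 4.1 gives $|u_1|+|Pu_1|\le C\phi$ and $|u_2|+|Pu_2|\le C\phi^2$.

Suppose that $|\theta|b\le c_0\le\frac12$. Then $|z|\le2c_0$ and $|z|\le C\min(t,1)$. With $U_0=1+\theta u_1+\theta^2u_2$, expanding $e^z$ gives
$$\big|e^zPU_0-U_0-\tfrac12\theta^2\sigma^2(\chi)\big|\le C(|z|^3+tz^2+t^2|z|)\le Ct^\beta .$$

We absorb this remainder with a Lyapunov function. Choose $N\ge1$ with $Ke^{-\delta N}\le\frac12$, and set $\tilde V=\sum_{k<N}P^kV$. Then $V\le\tilde V\le CV$ and $P\tilde V\le\tilde V-\frac12V+\pi(V)$. For a constant $R$ to be chosen, let
$$U=U_0+R|\theta|^\beta\tilde V,\qquad \Lambda=\tfrac12\theta^2\sigma^2(\chi)+R\pi(V)|\theta|^\beta .$$
Until $R$ and $c_0$ are fixed, $C$ does not depend on them. Since $e^zP\tilde V\le P\tilde V+Cc_0V$ and $|\theta|^\beta V=t^\beta$,
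$$e^zPU\le U+\Lambda-(\tfrac12R-Cc_0R-C)t^\beta .$$
Moreover $1-U\le C(t+t^2)$, while $\theta^2(t+t^2)\le2t^\beta$ and $|\theta|^\beta(t+t^2)\le2c_0t^\beta$. Hence
$$\Lambda\le\Lambda U+C(1+c_0R)t^\beta .$$

Taking $c_0$ small and then $R$ large, we obtain $e^zPU\le(1+\Lambda)U$. Increasing $R$ if necessary, we also have $U\ge1-C(t+t^2)+Rt^\beta\ge\frac12$. Iteration now gives
$$\mathsf E_x\big[e^{\theta ne_n(\chi)}\big]\le2U(x)(1+\Lambda)^n,$$
and $U\le CV$. ∎

Apply the lemma with $\beta=2$ and $\theta$ a small multiple of $\pm t$. Markov's inequality shows that if $b\ge1$, $|\chi|\le b$ and $\chi^2\le V$, then
$$
\mathsf P_x\{|e_n(\chi)|>t\}\le CV(x)e^{-cnt^2},\qquad0\le t\le1/b. \tag{4}
$$
Every skeleton kernel $P^m$ satisfies H1 with the same constants, so (4) holds for skeleton chains as well.

### 4.2 The fitted coefficients

Let $r^j\in\mathbb R^{p_j}$ minimize $\sigma^2(f-r^TG)+\|r\|^2/d_j$. Comparing each of the two objectives with its value at $r=0$, and using $p_j\le d_j$, we find
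$$
\sigma(f-(r^j)^TG)\le C,\qquad\|r^j\|_1\le Cd_j,\qquad\|\hat r^j\|_1\le d_jm_j^{1/8}. \tag{5}
$$
In particular, the rule in Step 3 ensures that whenever a level is selected,
$$
\Big|\sum_ir_{n,i}\hat\pi_n(g_i)\Big|\le d_{\hat\jmath}\,m_{\hat\jmath}^{-11/8}\le Cm_{\hat\jmath}^{-5/4}. \tag{6}
$$

**Lemma 4.3** *If $m_j\le\sqrt n$, then $\|\hat r^j-r^j\|_1\le Cm_j^{-9\kappa}$ outside an event of $\mathsf P_x$-probability at most $Cd_j^2V(x)\exp(-cnm_j^{-7/4})$.*

*Proof.* Write $m=m_j$, $d=d_j$ and $T=m^{1/8}$. Fix $0\le i,i'\le p_j$, and set
$$H_b=T^{-2}[W_b(\psi_i)]_T[W_b(\psi_{i'})]_T,\qquad h(x)=\mathsf E_x[H_0].$$
There are at least $n/(4m)$ complete batches. The variables $H_b-h(Y(2mb))$ are martingale differences bounded by 2. Apply the Azuma–Hoeffding inequality to them, and apply (4) to $h$ along the $2m$-skeleton, both at deviation $m^{-3/8}$. Outside an event of probability $CV(x)\exp(-cnm^{-7/4})$,
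$$|\hat\Sigma^j_{ii'}-T^2\pi(h)|\le2m^{-1/8}.$$

We next identify $T^2\pi(h)$. By (2),
$$\sqrt{2m}\,W_0(\psi_i)=\sum_{k<2m}\pm M_{\psi_i}(Y(k),Y(k+1))+Z\psi_i(Y(0))-2Z\psi_i(Y(m))+Z\psi_i(Y(2m)),$$
where the signs are deterministic and do not depend on $i$. Under $\mathsf P_\pi$, each term has $L^q$ norm at most $C$, by Lemma 4.1. The Burkholder and Minkowski inequalities give $\mathsf E_\pi|W_0(\psi_i)|^q\le C$. Orthogonality of martingale differences gives
$$\big|\mathsf E_\pi[W_0(\psi_i)W_0(\psi_{i'})]-\Sigma(\psi_i,\psi_{i'})\big|\le Cm^{-1/2}.$$
Finally, $|uv-[u]_T[v]_T|\le T^{2-q}(|u|^q+|v|^q)$ for all real $u,v$. By a union bound, outside an event of the stated probability, every entry of $\hat\Sigma^j$ is within $Cm^{-(q-2)/8}$ of its target.

Write the two sets of normal equations as $(\hat\Gamma_j+I/d)\hat r^j=\hat y$ and $(\Gamma_j+I/d)r^j=y$. Then
$$\hat r^j-r^j=(\hat\Gamma_j+I/d)^{-1}\big[\hat y-y-(\hat\Gamma_j-\Gamma_j)r^j\big].$$
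The inverse has norm at most $d$, since $\hat\Gamma_j$ is positive semidefinite. By (5), each coordinate of the bracket is at most $Cdm^{-(q-2)/8}$ in absolute value. Hence $\|\hat r^j-r^j\|_1\le Cd^3m^{-(q-2)/8}\le Cm^{-9\kappa}$. ∎

### 4.3 Reduction to two sample means

Fix $\varepsilon$ satisfying (3), with $c$ small. Define $j$, and a power of two $B$, by
$$m_j\le1/\varepsilon<m_{j+1},\qquad\varepsilon^{-(2-2\kappa)/q}\le B<2\varepsilon^{-(2-2\kappa)/q}.$$
These quantities are used only in the analysis. Since $q-2=100\kappa$ and $q\le3$,
$$
B\le2\varepsilon^{-1+30\kappa},\quad B^{1-q}\le\varepsilon^{1+30\kappa},\quad B^{1-q/2}\le\varepsilon^{30\kappa},\quad B^{-q}\ge\tfrac18\varepsilon^{2-2\kappa}. \tag{7}
$$
In particular $B\le n$. For $l\in\{j-1,j\}$ we have $\varepsilon^{-1/4}<m_l\le1/\varepsilon\le\sqrt n$, and so $D\varepsilon^{-\kappa/4}\le d_l\le C\varepsilon^{-\kappa}$. For these two values of $l$, put
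$$\chi_l:=[f]_B-\sum_ir^l_i[g_i]_B,\qquad w:=1+\max_l\|r^l\|_1\le C\varepsilon^{-\kappa}.$$
Since $|\psi_i-[\psi_i]_B|\le B^{1-q/2}V^{1/2}$, Lemma 4.1 and (7) give
$$
\sigma\big(\chi_l-f+(r^l)^TG\big)\le C\varepsilon^{29\kappa}. \tag{8}
$$

**Proposition 4.4** *Under (3), there is an event of $\mathsf P_x$-probability at least $1-V(x)\exp(-n\varepsilon^{2-\kappa})$ on which $\hat\jmath\ge j-1$, $\|\hat r^l-r^l\|_1\le C\varepsilon^{9\kappa/4}$ for $l\in\{j-1,j\}$, and*
$$\min_{l\in\{j-1,j\}}\big|\bar f_n-\bar f-e_n(\chi_l)\big|\le\varepsilon^{1+\kappa}.$$

*Proof.* Consider the following three events.

(a) $\pi_n(|[\psi_i]_B|^q)\le A_n$ for $0\le i\le p_j$.

(b) $|e_n([g_i]_B)|\le\varepsilon^{1-\kappa}$ for $1\le i\le p_j$.

(c) The bound of Lemma 4.3 holds at levels $j-1$ and $j$.

For (a), apply (4) to $\chi=B^{-q/2}|[\psi_i]_B|^q$, with $b=B^{q/2}$ and $t=\min(\Delta,1)/b$. This is permitted because $\chi\le b$ and $\chi^2\le|\psi_i|^q\le V$. For (b), apply (4) with $b=B$, noting that $\varepsilon^{1-\kappa}\le1/B$ by (7). For (c), note that $m_l^{-7/4}\ge\varepsilon^{2-2\kappa}$.

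The total probability of failure is therefore at most
$$C\varepsilon^{-2\kappa}V(x)\exp(-cn\varepsilon^{2-2\kappa}).$$
Since $n\varepsilon^2\ge1$, this is at most $V(x)\exp(-n\varepsilon^{2-\kappa})$ when the constant in (3) is small. We now work on the intersection of the three events. The claimed bound on $\hat r^l-r^l$ follows from (c) and $m_l>\varepsilon^{-1/4}$.

By (a), Step 1 chooses for each $\psi_i$, $i\le p_j$, a level $B'\ge B$. Pointwise,
$$|[\psi_i]_{B'}-[\psi_i]_B|\le B^{1-q}|[\psi_i]_{B'}|^q,\qquad|\psi_i-[\psi_i]_B|\le B^{1-q}|\psi_i|^q .$$
Integrate the first inequality against $\pi_n$, using the screen at level $B'$, and the second against $\pi$. Since $a\le A_n\le\varepsilon^{-\kappa}$,
$$
\big|\hat\pi_n(\psi_i)-\pi(\psi_i)-e_n([\psi_i]_B)\big|\le(A_n+a)B^{1-q}\le2\varepsilon^{1+29\kappa}. \tag{9}
$$
Together with (b), this gives
$$\max_{1\le i\le p_j}|\hat\pi_n(g_i)|\le2\varepsilon^{1-\kappa}\le\varepsilon^{3/4}\le m_j^{-3/4}=m_{j-1}^{-3/2}.$$
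Hence $\hat\jmath\ge j-1$.

Let $F_l=\hat\pi_n(f)-\sum_ir^l_i\hat\pi_n(g_i)$. By (9),
$$|F_l-\bar f-e_n(\chi_l)|\le2w\varepsilon^{1+29\kappa}\le C\varepsilon^{1+28\kappa}.$$
It remains to compare $\bar f_n$ with one of the $F_l$.

If $\hat\jmath=l\in\{j-1,j\}$, then
$$|\bar f_n-F_l|\le\|\hat r^l-r^l\|_1\cdot2\varepsilon^{1-\kappa}\le C\varepsilon^{1+5\kappa/4}.$$

If $\hat\jmath>j$, we have no control over the accuracy of $r_n$, and we need none. Here $m_{\hat\jmath}>1/\varepsilon$, so Step 3 guarantees $\max_{1\le i\le p_j}|\hat\pi_n(g_i)|\le\varepsilon^{3/2}$. With (6) this yields
$$|\bar f_n-F_j|\le C\varepsilon^{5/4}+w\varepsilon^{3/2}\le C\varepsilon^{5/4}.$$

In both cases the total error is at most $\varepsilon^{1+\kappa}$ for small $\varepsilon$. ∎

### 4.4 Proofs of the upper bounds

*Proof of Theorem 3.1.* Set
$$v=\max_l\sigma^2(\chi_l)+\varepsilon^{\kappa/4},\qquad\varepsilon'=\varepsilon-\varepsilon^{1+\kappa},\qquad\theta=\varepsilon'/v\le\varepsilon^{1-\kappa/4}.$$
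The function $\chi_l/w$ is bounded by both $B$ and $V^{1/q}$. By (7), $w\theta B\le C\varepsilon^{28\kappa}$. So Lemma 4.2 applies to this function with $\beta=q$ and parameter $\pm w\theta$. Its remainder satisfies
$$C(w\theta)^q\le C\theta^2\varepsilon^{96\kappa}\le\tfrac12\theta^2\varepsilon^{\kappa/4}.$$
Markov's inequality then gives
$$\mathsf P_x\{|e_n(\chi_l)|>\varepsilon'\}\le CV(x)\exp\big(-n\varepsilon'^2/(2v)\big).$$

The vector $r$ in the theorem, padded with zeros, is a competitor in the definition of $r^l$. Hence (5) and (8) imply both $v\le C$ and
$$v\le\sigma^2(f-r^TG)+C(1+\|r\|^2)\varepsilon^{\kappa/4}.$$
Since $v\le C$, we also have $\varepsilon'^2/v\ge\varepsilon^2/(v+C\varepsilon^\kappa)$.

Now sum over the two values of $l$ and add the exceptional probability from Proposition 4.4. The latter is of the required form because $\varepsilon^\kappa\le\varepsilon^{\kappa/4}$. ∎

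*Proof of Theorem 3.2.* By H3 there is $\Delta>0$ with $A_n\ge a+\Delta$ for all large $n$. Parts (iii) and (iv) follow from Theorem 3.1 by fixing $r$, taking limits, and then optimizing over $r$. Taking $r=0$ and $\varepsilon=n^{-1/4}$ in that theorem, the Borel–Cantelli lemma gives $\bar f_n\to\bar f$ a.s.

For the remaining claims, apply Proposition 4.4 with $\varepsilon=n^{-1/2}$, which satisfies (3) for large $n$. Then $j$ is the highest level allowed in Step 3, and the exceptional probabilities $V(x)\exp(-n^{\kappa/2})$ are summable. Thus, almost surely, $\hat\jmath\in\{j-1,j\}$ eventually and $\|r_n-r^{\hat\jmath}\|_1\to0$.

Since $d_l\to\infty$ and $p_l\to p$, we have
$$\sigma^2(f-(r^l)^TG)\to s_*\qquad\text{as }l\to\infty. \tag{10}$$
Also $\sigma(r^TG)\le C\|r\|_1$ for every $r$, so $\sigma^2(f-r_n^TG)\to s_*$ a.s. In the finite nondegenerate case,
$$\sigma^2(f-r^TG)-s_*=(r-r^*)^T\Gamma(r-r^*),$$
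and (i) follows.

For (ii), fix $\eta>0$ and a finite combination $g$ of the $g_i$ with $\sigma^2(f-g)\le s_*+\eta^2$. Project $M_f$ onto the closed span of the $M_{g_i}$ in $L^2(\mathsf P_\pi)$. By Pythagoras' theorem, $M_g$ lies within $\eta$ of this projection, and by (10) the functions $M_{(r^l)^TG}$ converge to it. Thus (8) gives
$$\limsup_n\sigma(\chi_l-f+g)\le\eta\qquad\text{for }l\in\{j-1,j\}.$$
Moreover, $|\chi_l-f+g|\le O(n^{\kappa/2})V^{1/2}$. Lemma 4.1 (ii) yields
$$\limsup_n\ n\,\mathsf E_x[e_n(\chi_l-f+g)^2]\le\eta^2 .$$
By Proposition 4.4 and Chebyshev's inequality, for every $t>0$,
$$\limsup_n\mathsf P_x\big\{\sqrt n\,|\bar f_n-\bar f-e_n(f-g)|>t\big\}\le2\eta^2/t^2 .$$
Under H1, each function $\psi$ with $\psi^2/V$ bounded satisfies $\sqrt n\,e_n(\psi)\Rightarrow N(0,\sigma^2(\psi))$ from every initial state [20, Theorem 17.0.1]. Apply this to $f-g$ and let $\eta\downarrow0$ to obtain the CLT.

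Finally, Theorem 3.1 with $r=0$ gives
$$\mathsf P_x\{\sqrt n|\bar f_n-\bar f|>t\}\le CV(x)e^{-ct^2},\qquad1\le t\le c\sqrt nA_n^{-1/\kappa}=n^{1/2-o(1)}.$$
Step 1 and (6) give the deterministic bound $|\bar f_n|\le A_n^{1/q}+C$. Together these show that every moment of $\sqrt n|\bar f_n-\bar f|$ is bounded in $n$. Hence all moments converge. ∎

*Proof of Corollary 3.3.* Condition H2 holds with $q=3$ after scaling $V$. By Lemma 4.1, the map $r\mapsto\sigma(f-g(\,\cdot\,;r))$ is Lipschitz. Its infimum therefore equals its infimum over $\{\varrho_i\}$, and each $g(\,\cdot\,;\varrho_i)$ lies in the span of the $g_i$. ∎

## 5 Limits on performance

### 5.1 Change of measure

We use Bahadur's argument [2]. Let $Q(x,dy)=\ell(x,y)P(x,dy)$ be $V$-uniformly ergodic, with $\log\ell$ bounded. Put
$$I(Q):=\iint\pi_Q(dx)Q(x,dy)\log\ell(x,y).$$
Suppose that $\tilde f_n$ is consistent at $Q$ and $|\pi_Q(f)-\bar f|>\varepsilon$. For any $\eta>0$, the law of large numbers shows that the event
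$$\Big\{|\tilde f_n-\bar f|>\varepsilon,\ \ \sum_{k<n}\log\ell(Y(k),Y(k+1))\le n(I(Q)+\eta)\Big\}$$
has probability tending to one under $Q$. Its probability under $P$ is at least $e^{-n(I(Q)+\eta)}$ times its probability under $Q$. Consequently,
$$
\liminf_{n\to\infty}\frac1n\log\mathsf P_x\{|\tilde f_n-\bar f|>\varepsilon\}\ge-I(Q). \tag{11}
$$

*Proof of Theorem 3.4.* Let $\Psi=(\psi_0,\dots,\psi_p)^T$, let $M$ be the vector with entries $M_{\psi_i}$, and let $\boldsymbol\Sigma=\mathsf E_\pi[MM^T]$. The Schur complement of $\Gamma$ in $\boldsymbol\Sigma$ is $s_*$. Hence $\boldsymbol\Sigma$ is invertible and $(\boldsymbol\Sigma^{-1})_{00}=1/s_*$.

Truncating coordinatewise, set
$$S(x,y)=[M(x,y)]_L-\int P(x,dz)[M(x,z)]_L .$$
This function is bounded, has conditional mean zero, and tends to $M$ in $L^2(\mathsf P_\pi)$ as $L\to\infty$. Fix $L$ so large that $H=\mathsf E_\pi[MS^T]$ is invertible.

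For small $t\in\mathbb R^{p+1}$, consider the kernel
$$Q_t(x,dy)=(1+t^TS(x,y))P(x,dy).$$
The difference $Q_t-P$ is linear in $t$ and is bounded in the $V$-weighted operator norm. By H1, some power of $P$ is a strict contraction on signed measures of mass zero, in the $V$-weighted total variation norm. The same power of $Q_t$ is then a strict contraction for small $t$. So $Q_t$ is $V$-uniformly ergodic.

Its invariant distribution satisfies $\pi_{Q_t}=\pi+\pi_{Q_t}(Q_t-P)Z$, and therefore
$$\pi_{Q_t}=\pi\sum_{k\ge0}\big((Q_t-P)Z\big)^k .$$
This series is analytic in $t$ in the weighted norm. The map $t\mapsto\pi_{Q_t}(\Psi)$ has Jacobian $H$ at zero.

Let $\mathbf e=(1,0,\dots,0)^T$. By the inverse function theorem, for small $\varepsilon$ there is $t=\varepsilon H^{-1}\mathbf e+o(\varepsilon)$ such that
$$\pi_{Q_t}(f)=\bar f+\varepsilon+\varepsilon^2,\qquad\pi_{Q_t}(g_i)=0\quad(1\le i\le p).$$
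The strict moment inequalities persist because $|\psi_i|^q\le V$. Thus $Q_t\in\mathcal C$.

Expanding the logarithm gives $I(Q_t)=\frac12t^T\mathsf E_\pi[SS^T]t+O(\|t\|^3)$. By (11),
$$\mathcal E(\tilde f)\ge-\tfrac12\,(H^{-1}\mathbf e)^T\,\mathsf E_\pi[SS^T]\,H^{-1}\mathbf e .$$
As $L\to\infty$, the right-hand side tends to $-\frac12(\boldsymbol\Sigma^{-1})_{00}=-1/(2s_*)$. ∎

### 5.2 Lower bounds for the single queue

*Proof of Proposition 3.5.* (i) For this family, the algorithm of [12] starts from $u_0=v_0=0$ and reads
$$a_n=g(Y(n)),\qquad b_n=Y(n)-r_{n-1}a_n,\qquad u_n=\lambda u_{n-1}+b_n,\qquad v_n=\lambda v_{n-1}+a_n,$$
$$r_n=r_{n-1}+\gamma_n(a_nu_n+b_nv_n-a_nb_n),\qquad\tilde f_n=\frac1n\sum_{i=1}^nb_i .$$
Here $r_n$ denotes the iterate of that algorithm. We have $\sigma^2(g)=\mathsf E_\pi[(Y(1)-Pf(Y(0)))^2]>0$, so [12, Theorem 3.2] applies. It gives almost sure convergence of $r_n$, and $\tilde f_n\to\bar f>0$ in probability. Since $\sup_n\mathsf E_x[Y(n)]<\infty$, the sequence $(r_n,u_n,Y(n))$ is tight.

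Let $k=\lceil L\sqrt n\rceil$, where $L^2/2>\bar f+\varepsilon$. There is a constant $R_0$ such that, for large $n$, the following event has probability at least $\frac12$: at time $n-k$, the quantities $|r|$, $|u|$, $Y$ are at most $R_0$ and the estimate is nonnegative. Given this event, the next $k$ transitions are all arrivals with probability $\alpha^k$.

On such a path, let $R=\max_{n-k\le i\le n}|r_i|$. The variables $a_i,v_i$ are bounded, and $|b_i|+|u_i|\le C(k+R)$ during these steps. Hence
$$R\le R_0+Ck\gamma_{n-k}(k+R).$$
Since $k\gamma_{n-k}\to0$, we get $R=o(k)$. It follows that
$$\tilde f_n\ge(k^2/2-kR)/n\ge L^2/2-o(1).$$
Thus $\mathsf P_x\{\tilde f_n-\bar f>\varepsilon\}\ge\frac12\alpha^k$ for large $n$.

(ii) and (iii). For $N\ge1$, define a probability distribution on pairs of states by
$$\omega(0,0)=1-\rho,\qquad\omega(N,N+1)=\omega(N+1,N)=\rho/2 .$$
For $0<\eta<1$, let
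$$\nu(x,y)=(1-\eta)\pi(x)P(x,y)+\eta\,\omega(x,y).$$
The measure $\nu$ is symmetric. Its marginal $\pi_Q$ is therefore invariant for $Q(x,y)=\nu(x,y)/\pi_Q(x)$.

The kernel $Q$ has the same support as $P$ and differs from it in at most three rows. It is irreducible and aperiodic, and satisfies the same geometric drift inequality outside a finite set. Hence it is $V$-uniformly ergodic [20, Theorem 16.0.1]. Since $\pi_Q(0)=1-\rho$, we have $\pi_Q(g)=0$.

Every positive entry of $P$ is at least $\alpha$, so joint convexity of relative entropy gives $I(Q)\le\eta\log(1/\alpha)$. Choose
$$\eta=\frac{2\varepsilon}{\rho(N+\frac12)-\bar f},$$
which makes $\pi_Q(f)=\bar f+2\varepsilon$. Letting $N\to\infty$ in (11) proves (ii).

For (iii), put $h=(A-\pi(f^2))/3$ and $N=\lfloor h/\varepsilon\rfloor$. As $\varepsilon\downarrow0$ we have $\eta\sim2\varepsilon^2/(\rho h)$, and
$$\pi_Q(f^2)\le\pi(f^2)+\eta\rho(N+1)^2\to\pi(f^2)+2h<A .$$
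So $Q$ belongs to the stated class for small $\varepsilon$, and (11) gives the result. ∎

## 6 Conclusions and Future Research

For $V$-uniformly ergodic chains, adaptive shadow functions can attain the least variance in their linear span. Given a known moment bound of order above two, the same variance governs the exponential rate of small errors, even when the sample mean has no exponential rate at all.

Several questions are left open:

- The exponent $\kappa$ is very small, and the constants in Theorem 3.1 have not been optimized. We make no claim about performance at practical runlengths. What is the best remainder, and how does it scale in heavy traffic?
- The algorithm stores matrices, whereas the recursion of [12] needs only $O(p)$ numbers. Can a first-order recursion satisfy (1)?
- Theorem 3.4 concerns finitely many constraints and the limit $\varepsilon\downarrow0$. What is the optimal exponent for infinite families, or at a fixed $\varepsilon$?

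## References

[1] R. Adamczak and W. Bednorz. Exponential concentration inequalities for additive functionals of Markov chains. arXiv:1201.3569.

[2] R. R. Bahadur. On the asymptotic efficiency of tests and estimates. *Sankhyā*, 22:229–252, 1960.

[3] D. Belomestny, A. Goldman, A. Naumov, and S. Samsonov. Theoretical guarantees for neural control variates in MCMC. arXiv:2304.01111.

[4] D. Belomestny, L. Iosipoi, E. Moulines, A. Naumov, and S. Samsonov. Variance reduction for Markov chains with application to MCMC. *Stat. Comput.*, 30:973–997, 2020.

[5] O. Catoni. Challenging the empirical mean and empirical variance: a deviation study. *Ann. Inst. H. Poincaré Probab. Statist.*, 48:1148–1185, 2012.

[6] P. Dellaportas and I. Kontoyiannis. Control variates for estimation based on reversible Markov chain Monte Carlo samplers. *J. Roy. Statist. Soc. B*, 74:133–161, 2012.

[7] L. Devroye, M. Lerasle, G. Lugosi, and R. I. Oliveira. Sub-Gaussian mean estimators. *Ann. Statist.*, 44:2695–2725, 2016.

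[8] A. Durmus, E. Moulines, A. Naumov, and S. Samsonov. Probability and moment inequalities for additive functionals of geometrically ergodic Markov chains. arXiv:2109.00331.

[9] L. Fan and P. W. Glynn. Statistical inference for Markov chains with known structure. arXiv:2612.43484.

[10] P. W. Glynn and S. Juneja. Selecting the best system and multi-armed bandits. arXiv:1507.04564.

[11] S. G. Henderson and P. W. Glynn. Approximating martingales for variance reduction in Markov process simulation. *Math. Oper. Res.*, 27:253–271, 2002.

[12] S. G. Henderson, S. P. Meyn, and V. B. Tadić. Performance evaluation and policy selection in multiclass networks. *Discrete Event Dyn. Syst.*, 13:149–189, 2003. Numbering follows the version of September 13, 2002.

[13] S. Kim and S. G. Henderson. Adaptive control variates for finite-horizon simulation. *Math. Oper. Res.*, 32:508–527, 2007.

[14] I. Kontoyiannis and S. P. Meyn. Spectral theory and limit theorems for geometrically ergodic Markov processes. *Ann. Appl. Probab.*, 13:304–362, 2003.

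[15] I. Kontoyiannis and S. P. Meyn. Computable exponential bounds for screened estimation and simulation. *Ann. Appl. Probab.*, 18:1491–1518, 2008.

[16] J. C. H. Lee and P. Valiant. Optimal sub-Gaussian mean estimation in $\mathbb R$. arXiv:2011.08384.

[17] M. Lemańczyk. General Bernstein-like inequality for additive functionals of Markov chains. arXiv:1811.09870.

[18] O. V. Lepski. On a problem of adaptive estimation in Gaussian white noise. *Theory Probab. Appl.*, 35:454–466, 1990.

[19] S. P. Meyn. Large deviation asymptotics and control variates for simulating large functions. *Ann. Appl. Probab.*, 16:310–339, 2006.

[20] S. P. Meyn and R. L. Tweedie. *Markov Chains and Stochastic Stability*. Springer-Verlag, London, 1993.

[21] U. U. Müller, A. Schick, and W. Wefelmeyer. Improved estimators for constrained Markov chain models. *Statist. Probab. Lett.*, 54:427–435, 2001.

[22] B. P. G. van Parys and B. Zwart. Optimal estimators for heavy-tailed mean estimation via convex analysis. arXiv:2606.27899.
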